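# Approximation of Lorentzian Kantorovich potentials by finitely many light cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the cost $c=-d^p$ on a globally hyperbolic spacetime of dimension $m\ge3$, $c$-convex functions can jump across null hypersurfaces. We show that, away from the target set, they can nevertheless be approximated as efficiently as semiconvex functions: $k$ target points give an error of order $k^{-2/m}$ in $L^{m/(m-2)}$. Both exponents are optimal. As a consequence, the transport cost between two samples of size $N$ converges at the Riemannian rate $\max\{N^{-2/m},N^{-1/2}\}$, up to a logarithm, even if the optimal coupling reaches the light cone. If the supports of the two measures are allowed to meet, the sharp rate is $N^{-1/m}$.

## 1 Introduction

A Lipschitz convex function on a cube in $\mathbb R^m$ is a supremum of affine functions, and $k$ of them reproduce it up to an error of order $k^{-2/m}$ [8]. The related entropy bound of Bronshtein [5] has a well-known consequence in optimal transport. For the quadratic cost, and more generally for Lipschitz semiconcave costs in dimension $m$, Kantorovich potentials are uniformly semiconvex. The cost between two samples of size $N$ therefore approximates the true cost with error $N^{-2/m}$ if $m\ge5$, $N^{-1/2}\log N$ if $m=4$, and $N^{-1/2}$ if $m\le3$ [7, 10, 14].

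The Lorentzian cost of [9, 15] behaves differently. Metsch showed that its $c$-convex functions can be discontinuous in the interior of their domain [16, Example 3.2]. He also proved that, away from a causally compact target set, they are locally semiconvex on an open subset of full measure of that interior [16, Corollary 4.2]. Both this subset and the semiconvexity constants depend on the function.

This suggests a quantitative question. A $c$-convex function is a supremum of functions $\psi(y)-c(\cdot,y)$, each of which is finite only on a past cone. *How many of these cones are needed to reproduce it, and do the jumps increase that number?* We show that the jumps cost nothing up to a critical Lebesgue exponent, and we deduce sampling rates for the Lorentzian transport problem.

### 1.1 Setting and results

Let $(M,g)$ be a smooth globally hyperbolic spacetime of dimension $m\ge3$, with Lorentzian distance $d$, causal relation $J^+$ and chronological relation $I^+$. Fix $0<p\le1$, and let $c=-d^p$ on $J^+$ and $c=+\infty$ elsewhere. Put
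$$\alpha:=\frac{m-2}{2},\qquad q:=\frac{m}{m-2}.$$
By [3] we may write $M=\mathbb R\times\Sigma$ and $g=-\beta\,dt^2+g_t$, where $\beta>0$ is smooth and the $g_t$ are Riemannian metrics on $\Sigma$. For $x=(t,\xi)$ and $s\in\mathbb R$ we set $x+s:=(t+s,\xi)$.

As in [16], a set $A\subseteq M$ is *causally compact* if $A\cap J^\pm(K)$ is compact for every compact $K$. Given $\psi:A\to[-\infty,\infty)$ and $B\subseteq A$, define
$$\varphi_B(x):=\max\Big\{0,\ \sup_{y\in B}\big(\psi(y)-c(x,y)\big)\Big\}.$$

**Theorem 1.1 (Approximation by $k$ cones).** *Let $A$ be causally compact, let $X\subseteq M\setminus A$ be compact, and let $R>0$. There is a constant $C$ with the following property. For every $\psi:A\to[-\infty,R]$ and every integer $k\ge1$ there is a set $B\subseteq A$ of at most $k$ points such that*
$$\varphi_B(x)\le\varphi_A(x)\le\varphi_B(x-s)+\frac{C}{k\,s^{\alpha}}\qquad\text{for all }x\in X,\ 0<s\le1, \tag{1.1}$$
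*and*
$$\|\varphi_A-\varphi_B\|_{L^{q}(X)}\le C\,k^{-2/m}. \tag{1.2}$$

The truncation at $0$ is only a normalization. A function that is $c$-convex relative to $(M,A)$ is bounded on any compact subset $X$ of the interior of its domain [16, Lemma 3.1]. After adding a constant, it is therefore of the form $\varphi_A$ on $X$, with $\psi$ bounded above.

A single set $B$ works for all $s$ in (1.1). For $s=k^{-2/m}$, the errors in time and in value are both of order $k^{-2/m}$. For $\psi\equiv1$ and $s$ of order $k^{-1/\alpha}$, one obtains a purely causal statement: $X\cap J^-(A)$ is covered by the pasts of $k$ points of $A$, up to a time shift of order $k^{-2/(m-2)}$.

We turn to the transport problem. For compactly supported probability measures $\mu,\nu$, let $\mathsf C(\mu,\nu)$ be the infimum of $\int c\,d\pi$ over all their couplings $\pi$. Samples need not admit a causal coupling, so some room in the causal constraint is required.

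**Definition 1.2 (Strict Hall condition).** The pair $(\mu,\nu)$ satisfies the *strict Hall condition* if $\mu(E)+\nu(E')<1$ for all nonempty compact sets $E\subseteq\operatorname{supp}\mu$ and $E'\subseteq\operatorname{supp}\nu$ with $(E\times E')\cap I^+=\emptyset$.

This holds if $\operatorname{supp}\mu$ is connected and some coupling is supported in $I^+$ (Lemma 2.2). These are the conditions of Kell and Suhr [11], in the form used in [16, Corollary 1.4].

Let $\mu_N,\nu_N$ be the empirical measures of independent points $\mathbf x_1,\dots,\mathbf x_N\sim\mu$ and $\mathbf y_1,\dots,\mathbf y_N\sim\nu$, where $N\ge2$. Since $\mathsf C(\mu_N,\nu_N)$ may be infinite, we measure the error by
$$\Delta_N:=\mathbb E\min\big\{1,\ |\mathsf C(\mu_N,\nu_N)-\mathsf C(\mu,\nu)|\big\}.$$

**Theorem 1.3 (Sampling rates).** *Let $\mu,\nu$ be compactly supported probability measures, and consider the conditions*

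- (a) *$(\mu,\nu)$ satisfies the strict Hall condition,*
- (b) *$\mu$ has a bounded density with respect to $\operatorname{vol}_g$,*
- (c) *$\operatorname{supp}\mu\cap\operatorname{supp}\nu=\emptyset$.*

*Under (a) and (b), $\mathsf C(\mu,\nu)$ is finite and $\Delta_N\le CN^{-1/m}$. Under (a), (b) and (c),*
$$\Delta_N\le C\begin{cases}N^{-1/2},&m=3,\\ N^{-2/m}(\log N)^{1+2/m},&m\ge4.\end{cases} \tag{1.3}$$
*Here $C$ does not depend on $N$.*

No regularity is assumed of $\nu$. The hypotheses allow the support of the optimal coupling to contain null pairs, see [16, Example 5.1].

**Theorem 1.4 (Sharpness).** *In Minkowski space of any dimension $m\ge3$, and for any $p\in(0,1]$, there exist*

1. *$A,X,\psi$ as in Theorem 1.1 such that $\|\varphi_A-\varphi_B\|_{L^r(X)}\gtrsim k^{-2q/(mr)}$ for all $r\ge1$ and all $B\subseteq A$ with at most $k$ points;*
2. *measures satisfying (a), (b), (c) with $\Delta_N\gtrsim N^{-2/m}+N^{-1/2}$;*
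3. *measures satisfying (a), (b) with $\Delta_N\gtrsim N^{-1/m}$;*
4. *measures satisfying (a), (c) with $\Delta_N\gtrsim1$.*

Thus neither exponent in (1.2) can be improved, and (1.3) is optimal up to the logarithm. We do not know whether a logarithm is necessary. Parts 3 and 4 have no counterpart for the squared Riemannian distance, where the upper bounds hold for all compactly supported measures.

### 1.2 Relation to earlier work

If $\operatorname{supp}\mu\times\operatorname{supp}\nu\subseteq I^+$, then $c$ is semiconcave near this set [15], and rates follow from the work of Hundrieser, Staudt and Munk [10]. Their theory concerns continuous costs and uses the entropy of the potentials in the uniform norm. Once light cones cross the supports, that entropy is in general infinite, because two cones with nearby vertices can differ by a fixed amount.

For costs with a causal constraint, the results we know of are qualitative. They include existence of dual solutions [11], stability of optimal couplings [6], and continuity of relativistic costs in the time parameter [13]. We are not aware of an earlier rate, for approximation or for sampling, that holds across the light cone. Lorentzian transport between finite random sets, with $p=1$, has recently been used to define curvature on causal sets [2].

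### 1.3 Method and difficulties

Consider a pair $(x,y)$ that is far from the diagonal but has small distance $\ell=d(x,y)$. Its approximate midpoints fill a thin set, which in Minkowski space is a strongly boosted ball. We call this set a *cap*. Its shape degenerates as $\ell\to0$, but its volume obeys a boost-invariant lower bound.

If the caps of two contact pairs meet, one target point can stand in for the other. It therefore suffices to count disjoint caps. We do this by weighing each cap with the time derivative of an intermediate potential. This derivative is a measure of bounded mass, and it is large exactly where the caps are small.

Null pairs have no caps of positive volume. To deal with them we replace $d^p$ by
$$d^p-\tfrac1k\,d^{\,2-m}.$$
With this exponent, every contact pair can be given a cap of mass at least of order $1/k$. This yields (1.1) on all scales at once, and (1.2) at the critical exponent without a logarithm.

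Several ingredients are borrowed. Packing caps is a standard device in convex geometry [1, 8]. Squeezing an intermediate potential between a forward and a backward barrier comes from weak KAM theory, see [4] and, for a Lorentzian cost, [17]. Lemma 2.1 is a variant of the estimate behind [11, Theorem 2.12] and [16, Theorem 4.1]. The chaining in Section 5 is Ossiander's [19], and the reduction of sampling errors to an empirical process follows [7, 10, 14].

### 1.4 Plan of the paper

Section 2 contains notation and two elementary lemmas. The examples of Theorem 1.4 are constructed in Section 3. Theorem 1.1 is proved in Section 4, and Theorem 1.3 in Section 5.

## 2 Preliminaries and notation

We write $x\le y$ for $(x,y)\in J^+$ and set $d=0$ outside $J^+$. We use the standard consequences of global hyperbolicity [18, Chapter 14]. The function $d$ is continuous and satisfies the reverse triangle inequality, $J^+$ is closed, and $I^+=\{d>0\}$. Causal pairs are joined by maximizing geodesics, and $J^+(K)\cap J^-(K)$ is compact for compact $K$.

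Fix a complete Riemannian metric $h$ on $M$ and a smooth volume $d\xi$ on $\Sigma$. On compact sets, $\operatorname{vol}_g$ is comparable to $dt\,d\xi$. Constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed data, and never on $\psi$, $k$ or $N$. A function on $M$ is called *monotone* if it is nonincreasing along each line $s\mapsto x+s$. Every $\varphi_B$ is monotone.

### 2.1 Time shifts

For $K$ compact and $\rho>0$, let
$$\mathcal J(K,\rho):=\{(x,y)\in J^+\cap(K\times K)\mid t(y)-t(x)\ge\rho\}.$$
If $X,Y$ are disjoint compact sets, then $J^+\cap(X\times Y)$ lies in such a set.

A maximizing geodesic $\gamma:[0,1]\to M$ joining a pair in $\mathcal J(K,\rho)$ satisfies
$$|\dot\gamma|_h\asymp dt(\dot\gamma)\asymp1. \tag{2.1}$$
Indeed, $\gamma$ stays in a fixed compact set, on which $dt(v)\asymp|v|_h$ for future causal $v$. So its $h$-length is $\asymp1$. The geodesic equation gives $\big|\frac{d}{d\tau}\log|\dot\gamma|_h\big|\lesssim|\dot\gamma|_h$, so the speeds at any two points of $\gamma$ are comparable.

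Since $\partial_t$ is timelike, there is also a constant $C_K$ such that, for all small $s$,
$$y,y'\in K,\quad d_h(y,y')\le s\quad\Longrightarrow\quad y-C_Ks\le y'. \tag{2.2}$$

**Lemma 2.1 (Gain from a time shift).** *Given $K$ and $\rho$, there are $\Lambda,s_0>0$ such that*
$$d(x-\Lambda s,y')^2\ge d(x,y)^2+s$$
*whenever $(x,y)\in\mathcal J(K,\rho)$, $y'\in K$, $0<s\le s_0$ and $d_h(y,y')\le s$.*

*Proof.* Let $\gamma$ be as above. For $\Lambda_0\ge\max\{1,C_K\}$ put $b(\tau)=\Lambda_0e^{\Lambda_0(1-\tau)}$ and $\Lambda=b(0)$, and assume $\Lambda s\le1$. Consider the curve $\tilde\gamma(\tau)=\gamma(\tau)-sb(\tau)$.

Its spatial velocity is that of $\gamma$, and its time velocity is $dt(\dot\gamma)+s\Lambda_0b$. The coefficients of $g$ at $\tilde\gamma(\tau)$ and at $\gamma(\tau)$ differ by $O(sb)$. By (2.1),
$$-g(\dot{\tilde\gamma},\dot{\tilde\gamma})\ge d(x,y)^2-Csb+C^{-1}\Lambda_0sb,$$
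with $C$ independent of $\Lambda_0$. For large $\Lambda_0$, the right side is at least $d(x,y)^2+s$. Thus $\tilde\gamma$ is a future timelike curve of length at least $(d(x,y)^2+s)^{1/2}$ from $x-\Lambda s$ to $y-\Lambda_0s$. By (2.2), its endpoint lies in $J^-(y')$. ∎

The conclusion persists if $\Lambda$ is increased.

### 2.2 The strict Hall condition

**Lemma 2.2.** *Let $\mu,\nu$ be compactly supported probability measures.*

1. *If $\operatorname{supp}\mu$ is connected and some coupling $\pi$ has $\operatorname{supp}\pi\subseteq I^+$, then the strict Hall condition holds.*
2. *If the strict Hall condition holds, there is $\theta>0$ such that $\mu(E_\theta)+\nu(E'_\theta)\le1-2\theta$ for all $E,E'$ as in Definition 1.2. Here $E_\theta$ denotes the $\theta$-neighbourhood of $E$.*

*Proof.* (1) The compact set $E\times E'$ misses $\operatorname{supp}\pi$. So there are open sets $U\supseteq E$ and $U'\supseteq E'$ with $\pi(U\times U')=0$, and hence $\mu(U)+\nu(U')\le1$. As $\nu(U')>0$, we have $E\ne\operatorname{supp}\mu$. By connectedness, the open set $U\setminus E$ meets $\operatorname{supp}\mu$. Therefore $\mu(E)<\mu(U)$.

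(2) Otherwise, take counterexamples with $\theta\to0$ and pass to Hausdorff limits $E,E'$. Since $I^+$ is open, it misses $E\times E'$. On the other hand $\mu(E)+\nu(E')\ge1$, a contradiction. ∎

## 3 Lower bounds – Examples

In this section $M=\mathbb R^m$ is Minkowski space, with points $x=(x^0,x^1,w)$, $w\in\mathbb R^{m-2}$. The two examples prove Theorem 1.4.

**Example 3.1 (A jump along a null hyperplane).** Put $a=x^0-x^1$ and $b=x^0+x^1$. Let $\psi\equiv1$ and
$$A=\{a=0,\ b=3,\ w\in[0,1]^{m-2}\},\qquad X=\{|a|,|b|\le1,\ w\in[0,1]^{m-2}\}.$$
For $x=(a,b,w)\in X$ and $y\in A$, we have $x\le y$ if and only if $-a(3-b)\ge|w-w_y|^2$. Hence $\varphi_A\ge1$ on $X\cap\{a\le0\}$.

If $B$ has at most $k$ points, then at least half of the cube $[0,1]^{m-2}$ lies at distance $\gtrsim k^{-1/(m-2)}$ from all $w_y$, $y\in B$. So $\varphi_B=0$ on a subset of $X\cap\{a\le0\}$ of volume $\gtrsim k^{-2/(m-2)}=k^{-2q/m}$. This proves part 1.

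**Example 3.2 (Unmatched points are expensive).** Let $\mu',\nu'$ be probability measures supported in $[-2,2]^m$. Suppose that $\varphi,\psi$ are continuous functions on the respective supports, with values in $[0,2]$, such that
$$S(x,y):=\varphi(x)-\psi(y)+c(x,y)\ge0,$$
with equality almost everywhere for some coupling of $\mu'$ and $\nu'$.

For large $T$, let $\mu''$ and $\nu''$ be uniform on the cubes $Q_-$ and $Q_+$, where $Q_\pm=[0,1]^m+(\pm T,T-10,0)$. Put $\ell=2T$ and extend the two functions by
$$\varphi(x)=\tfrac12\ell^p-p\ell^{p-1}(x^0+T)\ \text{ on }Q_-,\qquad\psi(y)=-\tfrac12\ell^p-p\ell^{p-1}(y^0-T)\ \text{ on }Q_+.$$
All pairs in $Q_-\times Q_+$ are chronological. On this set $S\ge0$, because $d(x,y)\le y^0-x^0$ and $r\mapsto r^p$ is concave. Equality holds for $y=x+\ell$.

All pairs in $Q_-\times\operatorname{supp}\nu'$ and in $\operatorname{supp}\mu'\times Q_+$ are chronological as well, with $d=O(\sqrt T)$. Hence $S\ge1$ on these two sets once $T$ is large.

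Let $\mu=\frac13\mu'+\frac23\mu''$ and $\nu=\frac13\nu'+\frac23\nu''$. Then $\mathsf C(\mu,\nu)=\int\psi\,d\nu-\int\varphi\,d\mu$. Sets $E,E'$ as in Definition 1.2 must lie in the supports of $\mu'$ and $\nu'$. Thus $\mu(E)+\nu(E')\le\frac23$, and (a) holds. Moreover,
$$\mathsf C(\mu_N,\nu_N)-\mathsf C(\mu,\nu)\ge U_N+V_N,$$
where
$$U_N=\int\psi\,d(\nu_N-\nu)-\int\varphi\,d(\mu_N-\mu),\qquad V_N=\frac1N\sum_i\min\Big\{1,\min_jS(\mathbf x_i,\mathbf y_j)\Big\}.$$
These variables are uniformly bounded, $\mathbb EU_N=0$, and $V_N\ge0$. Therefore
$$\Delta_N\gtrsim\mathbb E(U_N+V_N)^+\ge\max\{\mathbb EU_N^+,\mathbb EV_N\}.$$
The central limit theorem gives $\mathbb EU_N^+\gtrsim N^{-1/2}$. The $i$-th summand of $V_N$ equals $1$ if $\mathbf x_i\in\operatorname{supp}\mu'$ and no $\mathbf y_j$ lies in $J^+(\mathbf x_i)\cap\operatorname{supp}\nu'$. Consequently,
$$\Delta_N\gtrsim N^{-1/2}+\int\big(1-\nu'(J^+(x))\big)^N\,d\mu'(x). \tag{3.1}$$

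*Part 2.* Let $\mu'$ be uniform on $J^-(0)\cap\{-2\le x^0\le-\frac32\}$, and let $\nu'$ be its image under $x\mapsto x/2$. Put
$$\varrho=d(\cdot,0),\qquad\varphi=2^{1-p}\varrho^p,\qquad\psi=\varrho^p.$$
For causal pairs in the supports we have $\varrho(x)\ge d(x,y)+\varrho(y)$. So $S\ge0$ by concavity, with equality for $y=x/2$.

The diamond $J^+(x)\cap J^-(0)$ has volume proportional to $\varrho(x)^m$, so $\nu'(J^+(x))\lesssim\varrho(x)^m$. Also $\mu'(\varrho\le\delta)\asymp\delta^2$ for small $\delta$. Taking for $\delta$ a small multiple of $N^{-1/m}$, we see that the integral in (3.1) is $\gtrsim N^{-2/m}$.

*Part 3.* Let $\mu'$ be uniform on $[-2,0]\times[0,1]^{m-1}$, and let $\nu'$ be its image under halving $x^0$. Define $\varphi,\psi$ as before, now with $\varrho(x)=|x^0|$. Again $S\ge0$, with equality along this map, and $\nu'(J^+(x))\lesssim\varrho(x)^m$. This time $\mu'(\varrho\le\delta)\asymp\delta$, so the integral is $\gtrsim N^{-1/m}$.

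*Part 4.* Let $\mu'$ and $\nu'$ be uniform on $\{(0,0)\}\times[0,1]^{m-2}$ and $\{(1,1)\}\times[0,1]^{m-2}$, and let $\varphi=\psi=0$ there. Each point of the first set is causally related to exactly one point of the second, and this pair is null. The integral in (3.1) equals $1$.

## 4 Approximation of $c$-convex functions

The core of Theorem 1.1 is the following statement about finite target sets.

**Theorem 4.1 (Thinning a finite target).** *Let $X,Y$ be disjoint compact sets and let $R>0$. There are $C,\Lambda,s_0>0$ such that, for every finite $B_0\subseteq Y$, every $\psi:B_0\to(-\infty,R]$ and every real $k\ge1$, some $B\subseteq B_0$ with at most $Ck$ points satisfies*
$$\varphi_{B_0}(x)\le\varphi_B(x-2\Lambda s)+\frac{2}{ks^\alpha}\qquad\text{for all }x\in X,\ 0<s\le s_0.$$

The proof occupies Subsection 4.1. To pass from pointwise bounds to $L^q$ bounds, we use a one-dimensional inequality.

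**Lemma 4.2.** *Let $v:\mathbb R\to[0,R']$ be nonincreasing, and put $v_\theta(t)=\inf_{s>0}\big(v(t-s)+\theta s^{-\alpha}\big)$. Then $\|v_\theta-v\|_{L^q(\mathbb R)}\le C\theta^{2/m}$ for all $\theta>0$, where $C$ depends only on $m$ and $R'$.*

*Proof.* Changing $v$ at its jumps does not affect $v_\theta$, so we may assume that $v$ is lower semicontinuous. The infimum is then attained at some $s\in(0,\infty]$, where $s=\infty$ stands for the value $v(-\infty)$.

The function $v_\theta$ is nonincreasing with values in $[0,R']$, so $\int|v_\theta'|\le R'$. Using $s+\delta$ as a competitor at $t+\delta$ shows that $|v_\theta'(t)|\ge\alpha\theta s^{-\alpha-1}$ wherever the derivative exists. Hence, almost everywhere,
$$0\le v_{2\theta}-v_\theta\le\theta s^{-\alpha}\le\theta^{2/m}\big(|v_\theta'|/\alpha\big)^{1/q}.$$
Thus $\|v_{2\theta}-v_\theta\|_{L^q}\le C\theta^{2/m}$. Since $v_\theta\to v$ almost everywhere as $\theta\to0$, summing over $\theta/2,\theta/4,\dots$ proves the claim. ∎

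*Proof of Theorem 1.1.* The set $Y=A\cap J^+(X)$ is compact, and we may assume it is nonempty. On $X$ we have $\varphi_A=\varphi_Y\le R':=R+D$, where $D=\max_{X\times Y}d^p$. Choose $s_1>0$ such that $X'=X+[-s_1,s_1]$ is disjoint from $Y$.

It suffices to prove (1.1) for large $k$ and for $C'k^{-1/\alpha}\le s\le1/C'$, with any fixed $C'$. Indeed, after increasing $C$, bounded $k$ and smaller $s$ are covered by $\varphi_A\le R'$, and larger $s$ by monotonicity.

Let $\delta=k^{-1/\alpha}$ and divide $Y$ into finitely many sets of diameter at most $\delta$. In each set on which $\psi\not\equiv-\infty$, pick a point where $\psi$ is within $1/k$ of its supremum over that set. These points form a finite set $B_0$, and Lemma 2.1 gives
$$\varphi_A(x)\le\varphi_{B_0}(x-\Lambda\delta)+1/k\qquad(x\in X).$$
Apply Theorem 4.1 to $X'$ and $Y$, with $k/C$ in place of $k$. We obtain a set $B$ of at most $k$ points such that
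$$\varphi_A(x)\le\varphi_B(x-3\Lambda s)+O\big(k^{-1}s^{-\alpha}\big)\qquad(x\in X,\ \delta\le s\le s_0).$$
This proves (1.1).

For a monotone Borel function $f\ge0$, define
$$\bar f(x):=\frac Ck+\inf_{s>0}\Big(\min\{f(x-s),R'\}+\frac{C}{ks^\alpha}\Big). \tag{4.1}$$
This function is Borel, since rational $s$ suffice. If $f\le R'$ on $X$, then Lemma 4.2 and Fubini's theorem give $\|\bar f-f\|_{L^q(X)}\lesssim k^{-2/m}$.

For $f=\varphi_B$, (1.1) yields $f\le\varphi_A\le\bar f$ on $X$; the term $C/k$ accounts for $s>1$. Letting $k\to\infty$ shows that $\varphi_A$ is Lebesgue measurable on $X$, and (1.2) follows. ∎

A *bracket* $[f,\bar f]$ is the set of functions lying pointwise between two Borel functions $f\le\bar f$. Its *width* in a given norm is the norm of $\bar f-f$.

**Corollary 4.3 (Entropy of $c$-convex functions).** *Let $A,X,R$ be as in Theorem 1.1 and let $k\ge2$. The functions $\varphi_A|_X$, with $\psi:A\to[-\infty,R]$ arbitrary, are covered by $\exp(Ck\log k)$ brackets of $L^q(X)$-width at most $Ck^{-2/m}$.*

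*Proof.* We keep the notation of the last proof and may assume that $k$ is large. Values $\psi(y)<-D$ do not affect $\varphi_A|_X$, so we may assume $\psi\ge-D$ on $B$.

Fix a $\delta$-net of $Y$ with $O(\delta^{-m})$ points. For $y\in B$, choose a net point $y'$ within distance $\delta$, and round $\psi(y)$ down to $\psi'(y)\in k^{-1}\mathbb Z$. Put
$$f(x)=\max\Big\{0,\ \max_{y\in B}\big(\psi'(y)-c(x+\Lambda\delta,y')\big)\Big\}.$$
There are at most $\exp(Ck\log k)$ such functions. Two applications of Lemma 2.1 give
$$f\le\varphi_B\ \text{ on }X,\qquad\varphi_B\le f(\cdot-2\Lambda\delta)+1/k\ \text{ on }X'.$$
By the reduction at the start of the last proof, (1.1) therefore holds with $f$ in place of $\varphi_B$ and a larger $C$. Hence $\varphi_A|_X\in[f,\bar f]$, with $\bar f$ as in (4.1). ∎

### 4.1 Proof of Theorem 4.1

We first construct the caps. Only a short piece of a geodesic is perturbed, so cut points play no role.

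**Lemma 4.4 (Approximate midpoints).** *Given $K$ and $\rho$, there are $\varepsilon_1,C_1>0$ with the following property. Let $(x,y)\in\mathcal J(K,\rho)$ with $\ell=d(x,y)>0$, and let $0<\varepsilon\le\varepsilon_1$. Then there are a compact set $Z^0\subseteq M$, a number $\sigma\asymp\varepsilon\ell^2$ and a function $\zeta:Z^0\times[0,\sigma]\to[-6\varepsilon,6\varepsilon]$ such that:*

1. *$\operatorname{vol}_g(Z^0)\gtrsim(\varepsilon\ell)^m$.*
2. *If $z=z_0-s$ with $z_0\in Z^0$ and $0\le s\le\sigma$, then $t(z)-t(x)\gtrsim1$ and*
$$2d(x,z)\ge\ell\big(1-\zeta(z_0,s)-C_1\varepsilon^2\big),\qquad2d(z,y)\ge\ell\big(1+\zeta(z_0,s)-C_1\varepsilon^2\big).$$
3. *$\zeta(z_0,\sigma)-\zeta(z_0,0)\gtrsim\varepsilon$ for all $z_0\in Z^0$.*

*All constants are independent of $x$, $y$ and $\varepsilon$.*

*Proof.* Let $\gamma:[0,1]\to M$ be a maximizing geodesic from $x$ to $y$. Cover $J^+(K)\cap J^-(K)$ by finitely many open sets, each relatively compact in a convex normal neighbourhood that lies in a product chart of $\mathbb R\times\Sigma$. By (2.1) and the Lebesgue number lemma, there is a fixed $\eta\in(0,\frac18)$ such that a neighbourhood of fixed size of $\gamma([\frac12-2\eta,\frac12+2\eta])$ lies in one of these sets.

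We work in the corresponding chart. There the function
$$\mathcal S(w,z)=-g(\exp_w^{-1}z,\exp_w^{-1}z)$$
is smooth, with uniform $C^2$ bounds.

Take $\varepsilon_1\le\eta$ and $|\tau-\frac12|\le\varepsilon$. Consider $z=\gamma(\tau)+W$, where $W\in\mathbb R^m$ satisfies
$$|W|\le2\varepsilon\ell,\qquad|\vartheta|\le2\varepsilon,\qquad\text{with }\ \vartheta:=\ell^{-2}g(\dot\gamma(\tau),W). \tag{4.2}$$
The Gauss lemma and Taylor's formula give
$$\mathcal S(\gamma(\tau\pm\eta),z)=\eta^2\ell^2\pm2\eta\,g(\dot\gamma(\tau),W)+O(|W|^2)=\ell^2\big(\eta^2\pm2\eta\vartheta+O(\varepsilon^2)\big).$$
For small $\varepsilon_1$ this is positive, and it stays positive when $W$ is scaled down to $0$. By continuity, the local geodesics from $\gamma(\tau-\eta)$ to $z$ and from $z$ to $\gamma(\tau+\eta)$ are future timelike. Their lengths are $\ell(\eta-\vartheta+O(\varepsilon^2))$ and $\ell(\eta+\vartheta+O(\varepsilon^2))$. Adding the remaining pieces of $\gamma$, we find
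$$d(x,z)\ge\ell\big(\tau-\vartheta-O(\varepsilon^2)\big),\qquad d(z,y)\ge\ell\big(1-\tau+\vartheta-O(\varepsilon^2)\big).$$
These are the inequalities in (2), with $\zeta=1-2\tau+2\vartheta$. The bound on $t(z)-t(x)$ follows from (2.1).

Now let $Z^0$ consist of the points $\gamma(\tau)+(0,V)$ with
$$|\tau-\tfrac12|\le\varepsilon,\qquad V\in\mathbb R^{m-1},\qquad|V|\le\varepsilon\ell,\qquad|g(\dot\gamma(\tau),(0,V))|\le\varepsilon\ell^2.$$
Such a point determines $\tau$ and $V$, because $t\circ\gamma$ is strictly increasing. For fixed $\tau$, the admissible $V$ contain the intersection of a ball of radius $\varepsilon\ell$ with a central slab of width $\gtrsim\varepsilon\ell^2$. Since $\ell\lesssim1$, they have volume $\gtrsim(\varepsilon\ell)^{m-2}\varepsilon\ell^2$. Integrating in $t$ and using (2.1) proves (1).

Finally, let $\sigma$ be a sufficiently small fixed multiple of $\varepsilon\ell^2$. Then $W=(-s,V)$ satisfies (4.2) for $0\le s\le\sigma$. Moreover $\partial\vartheta/\partial s=\ell^{-2}\beta\,dt(\dot\gamma)\asymp\ell^{-2}$, which gives (3). ∎

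*Proof of Theorem 4.1.* Choose $s_1>0$ such that $X'=X+[-s_1,s_1]$ is disjoint from $Y$. Lemma 4.4 applies to all chronological pairs in $X'\times Y$. Choose $\Lambda,s_0$ such that Lemma 2.1 applies to the causal pairs in $X'\times Y$, and also to the pairs $(x,z)$ in Lemma 4.4(2). We may assume $\Lambda s_0\le s_1$.

A small constant $\varepsilon_0\le\varepsilon_1$ will be fixed during the proof. Implicit constants do not depend on it.

**Step 1: Softening the light cone.** Put
$$F(r)=r^p-\tfrac1kr^{2-m}\quad(r>0),\qquad F(0)=-\infty,\qquad G(r)=r^{p-2}+\tfrac1kr^{-m}.$$
The function $F$ is increasing and concave. Uniformly in $k$,
$$F'(r)\asymp rG(r),\qquad|F''(r)|\lesssim G(r),\qquad G(r')\asymp G(r)\ \text{ if }r'\asymp r. \tag{4.3}$$
Concavity and the reverse triangle inequality give
$$F(d(x,y))\ge\tfrac12F(2d(x,z))+\tfrac12F(2d(z,y))\qquad\text{for all }x,y,z\in M. \tag{4.4}$$
Define
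$$\phi(x)=\max_{y\in B_0}\big(\psi(y)+F(d(x,y))\big),\qquad u(z)=\max_{y\in B_0}\big(\psi(y)+\tfrac12F(2d(z,y))\big).$$
Both functions are monotone and continuous, with values in $[-\infty,\infty)$.

If $x\in X$ and $x\le y\in B_0$, then Lemma 2.1 gives $d(x-\Lambda s,y)\ge\max\{d(x,y),\sqrt s\}$. Therefore
$$\varphi_{B_0}(x)\le\max\{0,\phi(x-\Lambda s)\}+\frac1{ks^\alpha}\qquad(x\in X,\ 0<s\le s_0). \tag{4.5}$$

**Step 2: The cap of a contact pair.** Call $(x,y)\in X'\times B_0$ a *contact pair* if
$$\phi(x)=\psi(y)+F(d(x,y))>0.$$
For such a pair, write $\ell=d(x,y)>0$ and $G=G(\ell)$, and put
$$\varepsilon=\varepsilon_0\,(kG\ell^m)^{-1/m},\qquad e=G\,(\varepsilon\ell)^2.$$
Since $kG\ell^m\ge1$, we have $\varepsilon\le\varepsilon_0$. Also,
$$G\,(\varepsilon\ell)^m=\frac{\varepsilon_0^m}{k},\qquad e=\varepsilon_0^2\,k^{-2/m}G^{1-2/m}. \tag{4.6}$$

Take $Z^0,\sigma,\zeta$ from Lemma 4.4. The *cap* of the pair is the compact set
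$$Z=\{z_0-s\mid z_0\in Z^0,\ 0\le s\le\sigma\}.$$
For small $\varepsilon_0$, both $d(x,z)$ and $d(z,y)$ lie in $[\ell/3,\ell]$ for all $z\in Z$.

The definition of $u$ and (4.4) give
$$\psi(y)+\tfrac12F(2d(z,y))\ \le\ u(z)\ \le\ \phi(x)-\tfrac12F(2d(x,z)). \tag{4.7}$$
For $z=z_0-s\in Z$, set
$$P=\psi(y)+\tfrac12F(\ell)+\tfrac12\ell F'(\ell)\,\zeta(z_0,s).$$
By Lemma 4.4(2), Taylor's formula and (4.3), the left side of (4.7) is at least $P-O(e)$, and the right side is at most $P+O(e)$. Hence
$$\text{all three terms in (4.7) equal }P+O(e). \tag{4.8}$$

**Step 3: Counting disjoint caps.** For a contact pair, $\psi(y)+F(\ell)>0$ implies $-\ell^p<\psi(y)\le R$ and $\ell^{2-m}/k\le R+\ell^p$. Thus $|F(\ell)|\le G\ell^2\lesssim1$. By (4.8), there is a constant $C_2$ such that $|u|\le C_2$ on every cap.

Let $\tilde u$ be the truncation of $u$ to $[-C_2,C_2]$. Let $\Sigma_0$ be the projection to $\Sigma$ of the compact set $J^+(X')\cap J^-(Y)$, which contains all caps. For $\xi\in\Sigma_0$, let $\lambda_\xi$ be the Stieltjes measure of $t\mapsto-\tilde u(t,\xi)$, and put
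$$\lambda=\int_{\Sigma_0}\lambda_\xi\,d\xi.$$
This is a positive measure on $M$ of total mass $\lesssim1$.

By (4.8) and Lemma 4.4(3), for $z_0\in Z^0$ and small $\varepsilon_0$,
$$u(z_0-\sigma)-u(z_0)\ge C^{-1}G\ell^2\varepsilon-CG\ell^2\varepsilon^2\gtrsim G\sigma.$$
The left side is the $\lambda_\xi$-measure of the vertical segment from $z_0-\sigma$ to $z_0$, and this segment lies in $Z$. Fubini's theorem, Lemma 4.4(1) and (4.6) now yield
$$\lambda(Z)\ge\frac1\sigma\int_{Z^0}\big(u(z_0-\sigma)-u(z_0)\big)\,dt\,d\xi\gtrsim G(\varepsilon\ell)^m=\frac{\varepsilon_0^m}{k}.$$
So any family of pairwise disjoint caps has $O(\varepsilon_0^{-m}k)$ members.

**Step 4: Choosing $B$.** We select contact pairs one at a time. At each stage, the candidates are the pairs whose caps miss all caps selected so far. We select a candidate whose value of $e$ is at most twice the infimum over all candidates. This infimum is positive, by (4.6) and $G\gtrsim1$.

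By Step 3, the process stops after $O(\varepsilon_0^{-m}k)$ stages. Let $B$ be the set of targets of the selected pairs.

The cap of any contact pair $(x,y)$ meets a selected cap. Let $(x',y')$ be the first selected pair for which this happens, and let $e'$ be its value of $e$. At that stage $(x,y)$ was still a candidate, so $e'\le2e$. Choose a point $z$ in both caps. Applying (4.8) to both pairs gives
$$\psi(y')+\tfrac12F(2d(z,y'))\ge u(z)-O(e)\ge\phi(x)-\tfrac12F(2d(x,z))-O(e). \tag{4.9}$$

**Step 5: Absorbing the error.** Let $0<s\le s_0$. Lemma 2.1 for the pair $(x,z)$, together with (4.3) and $d(x,z)\asymp\ell$, gives
$$F(2d(x-\Lambda s,z))-F(2d(x,z))\gtrsim G\min\{s,\ell^2\}.$$
Combining this with (4.4) and (4.9), we obtain
$$\psi(y')+F(d(x-\Lambda s,y'))\ge\phi(x)+C^{-1}G\min\{s,\ell^2\}-Ce. \tag{4.10}$$

We have $e\le\varepsilon_0^2G\ell^2$. By (4.6) and the weighted inequality of arithmetic and geometric means, we also have
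$$e=\varepsilon_0^2\,(Gs)^{1-2/m}\Big(\frac1{ks^\alpha}\Big)^{2/m}\le\varepsilon_0^2\Big(Gs+\frac1{ks^\alpha}\Big).$$
Together these give
$$e\le\varepsilon_0^2\Big(G\min\{s,\ell^2\}+\frac1{ks^\alpha}\Big).$$
Fix $\varepsilon_0$ so small that the right side of (4.10) is at least $\phi(x)-k^{-1}s^{-\alpha}$. Since $F(d)\le-c$ and $y'\in B$, it follows that
$$\max\{0,\phi(x)\}\le\varphi_B(x-\Lambda s)+\frac1{ks^\alpha}.$$
This holds for all $x\in X'$, because it is trivial when $\phi(x)\le0$. Applying it at $x-\Lambda s$, for $x\in X$, and using (4.5) completes the proof. ∎

## 5 Proof of Theorem 1.3

Assume (a) and (b). Write $X=\operatorname{supp}\mu$, $Y=\operatorname{supp}\nu$ and $D=\max_{X\times Y}d^p$. Condition (a) implies $D>0$. Let $\rho_N$ be the rate in (1.3) if (c) holds, and $\rho_N=N^{-1/m}$ otherwise.

We first replace $c$ by the bounded lower semicontinuous cost $c_L=\min\{c,L\}$. Its total cost is denoted by $\mathsf C_L$.

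**Lemma 5.1 (A finite penalty suffices).** *There is $L>0$ such that, with probability at least $1-Ce^{-N/C}$, every $c_L$-optimal coupling of $\mu_N$ and $\nu_N$ is concentrated on $J^+$.*

*Proof.* Take $\theta$ from Lemma 2.2(2), and set $L=1+D/\theta$. Partition $X$ and $Y$ into finitely many Borel sets $P_i$ and $P_j'$ of diameter less than $\theta$. By Hoeffding's inequality, the event
$$\sum_i|\mu_N(P_i)-\mu(P_i)|+\sum_j|\nu_N(P'_j)-\nu(P'_j)|\le\theta$$
has the required probability. On this event, $\mu_N(E)+\nu_N(E')\le1-\theta$ for all $E,E'$ as in Definition 1.2.

Let $\pi$ be $c_L$-optimal. Linear programming duality provides functions $\varphi,\psi$ on the sample points such that $\psi(y)-\varphi(x)\le c_L(x,y)$, with equality on $\operatorname{supp}\pi$.

Suppose that $\min\varphi\le a<\max\psi$. The sets $\{\varphi\le a\}$ and $\{\psi>a\}$ are nonempty. Their product contains no causal pair, since $c_L\le0$ on $J^+$. Hence
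$$\mu_N(\varphi\le a)+\theta\le\nu_N(\psi\le a)\le\mu_N(\varphi\le a+D).$$
The second inequality holds because $\varphi(x)\le\psi(y)+D$ on $\operatorname{supp}\pi$.

Starting from $a=\min\varphi$, this step can be repeated at most $1/\theta$ times. So $\max\psi-\min\varphi\le D/\theta<L$. Thus $c_L<L$ on $\operatorname{supp}\pi$, which means $\operatorname{supp}\pi\subseteq J^+$. ∎

Next we record a form of the chaining argument of [19]. Expectations of suprema are outer expectations. We use the following consequence of Bernstein's inequality [20, Lemma 19.33]. If a family has at most $e^H$ members, $H\ge1$, and each member satisfies $|f|\le a$ and $\int f^2d\mu\le v$, then
$$\mathbb E\max_f\Big|\int f\,d(\mu_N-\mu)\Big|\lesssim\frac{aH}N+\sqrt{\frac{vH}N}. \tag{5.1}$$

**Lemma 5.2 (Chaining).** *Let $1<r\le2$, and let $\mathcal F$ be a class of Borel functions $X\to[0,R']$. For $j=1,\dots,J$, suppose that $\mathcal F$ is covered by $n_j$ brackets of $L^r(\mu)$-width at most $\delta_j$. Suppose that those of level $J$ have $L^1(\mu)$-width at most $\delta_*$. Put $\delta_0=R'$, and let $H_j\ge1+\log(n_1\cdots n_{j+1})$. Then*
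$$\mathbb E\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,d(\mu_N-\mu)\Big|\lesssim\delta_*+\sum_{j=0}^{J-1}T_j,\qquad T_j:=\delta_j\Big(\frac{H_j}N\Big)^{1-1/r}.$$

*Proof.* We may assume $H_0\le N$, since otherwise $T_0\ge R'$. Given $\varphi$, choose a bracket containing it at each level, with $[0,R']$ at level $0$. Let $[f_j,f_j+w_j]$ be the intersection of the chosen brackets up to level $j$.

Put $a_j=\delta_j(N/H_j)^{1/r}$, so that $w_0\le a_0$. Let $j_*(x)$ be the first $j$ with $w_j(x)>a_j$, or $J$ if there is none. Then
$$0\le\varphi-\sum_{j=1}^J(f_j-f_{j-1})\mathbf 1_{\{j_*\ge j\}}\le\sum_{j=1}^Jw_j\mathbf 1_{\{j_*=j\}}.$$

The $j$-th summand of either sum lies between $0$ and $\min\{w_{j-1},a_{j-1}\}$. Its square therefore has $\mu$-integral at most $a_{j-1}^{2-r}\delta_{j-1}^r$. As $\varphi$ varies, it ranges over at most $e^{H_{j-1}}$ functions. By (5.1), its expected maximal deviation is $O(T_{j-1})$.

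It remains to add the $\mu$-integrals of the summands on the right. For $j<J$ they are at most $a_j^{1-r}\delta_j^r=T_j$, and for $j=J$ the integral is at most $\delta_*$. ∎

**Lemma 5.3 (Uniform law for potentials).** *Let $\mathcal F$ consist of all $\varphi_B|_X$ with $B\subseteq Y$ finite and $\psi\le L$. Then*
$$\mathbb E\sup_{\varphi\in\mathcal F}\Big|\int\varphi\,d(\mu_N-\mu)\Big|\lesssim\rho_N.$$

*Proof.* Suppose first that (c) holds. Apply Corollary 4.3 with $A=Y$ and $k=2^j$, extending $\psi$ by $-\infty$. By (b), we can use Lemma 5.2 with
$$r=\min\{q,2\},\qquad\delta_j\asymp2^{-2j/m},\qquad H_j\asymp(j+1)2^j,\qquad J=\lceil\log_2N\rceil,\qquad\delta_*\asymp N^{-2/m}.$$
If $m\ge4$, then $1-1/r=2/m$ and $T_j\lesssim((j+1)/N)^{2/m}$. If $m=3$, then $T_j\lesssim(j+1)^{1/2}2^{-j/6}N^{-1/2}$. Summing over $j$ gives the claim.

Without (c), we use the classical bound for sets with Lipschitz boundary, cf. [8]. Each $\varphi\in\mathcal F$ takes values in $[0,L+D]$, and each superlevel set $P$ of $\varphi_B$ satisfies $J^-(P)=P$. By the layer-cake formula, it suffices to treat the indicator functions of such sets.

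Choose $T$ and a compact $\Sigma_0$ with $X\subseteq(-T,T)\times\Sigma_0$. On $X$, the set $P$ lies between $\{t<b(\xi)\}$ and $\{t\le b(\xi)\}$, where
$$b(\xi)=\sup\big(\{-T\}\cup\{t\in[-T,T]\mid(t,\xi)\in P\}\big).$$
By (2.2), the functions $b$ are uniformly Lipschitz on $\Sigma_0$. A bounded, uniformly Lipschitz family in dimension $m-1$ has a $\delta$-net of size $\exp(C\delta^{-(m-1)})$ in the uniform norm [12].

So Lemma 5.2 applies with $r=2$, $\delta_j\asymp2^{-j/2}$, $H_j\asymp2^{j(m-1)}$ and $\delta_*\asymp2^{-J}$. It gives the bound
$$2^{-J}+2^{J(m-2)/2}N^{-1/2}.$$
Choosing $2^J\asymp N^{1/m}$ finishes the proof. ∎

*Proof of Theorem 1.3.* Let $W_N=\mathsf C_L(\mu_N,\nu_N)$. Let $\pi_N$ be the $c_L$-optimal coupling given by the lexicographically first optimal permutation. Its mean $\mathbb E\pi_N$ is a coupling of $\mu$ and $\nu$, so
$$\mathsf C_L(\mu,\nu)\le\mathbb EW_N. \tag{5.2}$$

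For the opposite bound, take an optimal dual pair $(\varphi,\psi)$ for $W_N$, normalized by $\max\psi=L$. We may assume that
$$\varphi=\max_j\big(\psi(\mathbf y_j)-c_L(\cdot,\mathbf y_j)\big)$$
on all of $X$. Since $-c_L=\max\{-c,-L\}$, this function belongs to the class $\mathcal F$ of Lemma 5.3.

Let $\pi$ be a $c_L$-optimal coupling of $\mu$ and $\nu$. On an enlarged probability space, choose points $\mathbf x_j'$ such that the pairs $(\mathbf x'_j,\mathbf y_j)$ are independent with law $\pi$. Let $\mu_N'$ be the empirical measure of the $\mathbf x'_j$. From $\psi(\mathbf y_j)\le\varphi(\mathbf x'_j)+c_L(\mathbf x_j',\mathbf y_j)$ we obtain
$$W_N=\int\psi\,d\nu_N-\int\varphi\,d\mu_N\le\frac1N\sum_jc_L(\mathbf x'_j,\mathbf y_j)+\int\varphi\,d(\mu_N'-\mu_N).$$
Lemma 5.3, applied to both $\mu_N$ and $\mu_N'$, gives
$$\mathbb EW_N\le\mathsf C_L(\mu,\nu)+O(\rho_N). \tag{5.3}$$

Changing one sample point changes $W_N$ by at most $(L+D)/N$. By the Efron–Stein inequality, $\operatorname{Var}W_N\lesssim1/N$. Together with (5.2) and (5.3), this gives
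$$\mathbb E\,|W_N-\mathsf C_L(\mu,\nu)|\lesssim\rho_N. \tag{5.4}$$

It remains to remove the penalty. By Lemma 5.1, $W_N=\mathsf C(\mu_N,\nu_N)$ outside an event of probability at most $Ce^{-N/C}$, and $(\mathbb E\pi_N)(J^+)\to1$. Since $J^+$ is closed, any weak limit point of $\mathbb E\pi_N$ is a causal coupling of $\mu$ and $\nu$. By (5.3) and lower semicontinuity, its cost is at most $\mathsf C_L(\mu,\nu)$. As $c_L\le c$, it follows that $\mathsf C(\mu,\nu)=\mathsf C_L(\mu,\nu)$, which is finite. Now (5.4) yields
$$\Delta_N\lesssim\rho_N+e^{-N/C}\lesssim\rho_N.\qquad∎$$
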